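# Lower Bounds for Learning Nondeterministic $k$-Occurrence Regular Expressions from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-occurrence regular expression ($k$-ORE) mentions no symbol more than $k$ times. Bex, Gelade, Neven, and Vansummeren proved that learning deterministic $k$-OREs over $n$ symbols from positive data can require exponentially many examples, but their proof needs $k=2n+3$. We show that a constant $k$ suffices once the expressions are not required to be deterministic. For $3$-OREs, a single occurrence target already needs $2^{\Omega(n)}$ examples, even if the learner only has to handle languages that also have some deterministic expression. For every $k\ge4$, the optimal worst-case number of examples is $n^{\Theta(kn)}$. As $k$ and $n$ both tend to infinity it is $n^{(1+o(1))kn}$, so learning by enumeration is optimal up to lower-order terms in the exponent. This last bound is attained by the target $\Sigma^*$, for which $(n+1)^{3k}$ examples suffice among deterministic $k$-OREs. The case $k=2$ is left open.

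## 1. Introduction

Inferring a schema from XML documents involves learning, for each element, a regular expression from the words formed by its children. Only positive examples are available, so the class of expressions has to be restricted. Bex et al. [2010a] impose two restrictions. Expressions must be *deterministic*, as DTDs and XSDs demand, and each symbol may occur *at most $k$ times*, as is observed in practice for small $k$. They prove that this class is learnable by enumeration. They also exhibit targets over $n$ symbols that need $\sum_{i=1}^n(n-2)^i$ examples when $k=2n+3$.

That lower bound says nothing about the small values of $k$ that motivate the class. One might therefore hope that bounding the number of occurrences is by itself enough to keep samples small. This matters for the extension to Relax NG that Bex et al. propose as future work, since Relax NG does not demand determinism. The present article shows that the hope fails at $k=3$, and determines the order of the exponent for every $k\geq4$.

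### 1.1 Problem setting

Let $\Sigma$ be an alphabet of $n$ symbols. Regular expressions are built from $\emptyset$, $\varepsilon$, and the symbols by concatenation, disjunction $r+s$, option $r?$, and iteration $r^+$. We write $r^*$ for $(r^+)?$ and $L(r)$ for the language of $r$. Inside an expression, a set of symbols stands for the disjunction of its elements, and so contributes one occurrence of each. Logarithms are to base $2$.

**Definition 1.1.** An expression is a *$k$-ORE* if no symbol has more than $k$ occurrences in it. A $1$-ORE is also called a *SORE*. An expression is *deterministic* if its Glushkov automaton, whose states are the symbol occurrences and an initial state, is deterministic [Brüggemann-Klein and Wood 1998]. A *language* is deterministic if some deterministic expression defines it.

**Definition 1.2.** A *sample* is a finite subset of $\Sigma^*$. Let $M$ map samples to expressions in a class $\mathcal R$. A sample $S_r\subseteq L(r)$ is *characteristic* for $r$ if $L(M(S))=L(r)$ for all samples $S$ with $S_r\subseteq S\subseteq L(r)$. We say that $M$ *learns* $\mathcal R$ if $S\subseteq L(M(S))$ for all $S$ and every $r\in\mathcal R$ has a characteristic sample.

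This is the model of Bex et al. [2010a], which goes back to Gold [1967]. Our lower bounds use only the existence of characteristic samples. They do not depend on the running time of $M$ or on the form of its output.

**Definition 1.3.** Let $\chi(k,n)$ be the least $N$ such that, for some learner of the class of all $k$-OREs over $\Sigma$, every member of the class has a characteristic sample of at most $N$ words.

### 1.2 Outline and Contributions

Our main result is the following.

**Theorem 1.4.**

1. *$\chi(3,n)\ge4^{\lfloor(n-1)/5\rfloor}$. The bound is attained by a SORE target, and it holds even for learners of only those $3$-OREs whose language is deterministic.*
2. *$\log\chi(k,n)=\Theta(kn\log n)$, with absolute constants, for all $k\ge4$ and $n\ge6$.*
3. *$\log\chi(k,n)=(1+o(1))\,kn\log n$ as $\min(k,n)\to\infty$.*

*For $k\ge5$, the lower bounds in (2) and (3) hold for the target $\Sigma^*$.*

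Section 3 proves (1) and the upper bounds. The main constructions are in Section 4. They produce expressions that accept almost every word, while any one rejected word reveals nearly all the information in the expression. At $k=4$ this already gives $n^{(1-o(1))n}$, the order that was previously reached at $k=2n+3$. At $k=2n+3$ it gives $n^{(2-o(1))n^2}$.

Theorem 1.4 concerns a larger class than the bound of Bex et al., and it does not apply to learners of deterministic $k$-OREs only. Section 5 shows that this restriction is necessary for the target $\Sigma^*$: among deterministic $k$-OREs, it has a characteristic sample of at most $(n+1)^{3k}$ words.

## 2. Related Work

**Schema inference.** SOREs are learnable from $O(n^2)$ examples, because their languages are determined by first symbols, last symbols, factors of length two, and membership of $\varepsilon$ [Bex et al. 2010b]. Freydenberger and Kötzing [2015] give fast algorithms for this class. Li et al. [2019] propose an inference method for $k$-OREs with interleaving, aimed at Relax NG. The closest lower bound is Theorem 3.2 of Bex et al. [2010a], quoted above. We know of no earlier superpolynomial lower bound on characteristic samples for $k$-OREs with $k$ fixed.

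**Characteristic samples.** The connection between positive data and proper sublanguages is due to Angluin [1980]; Mousawi and Zilles [2025] discuss its quantitative form. De la Higuera [1997] showed that nondeterministic automata lack polynomial characteristic samples, because two small automata can differ only on very long words. That argument is unavailable for fixed $k$. The subset construction turns a $k$-ORE into a deterministic automaton with $O(2^kn)$ states (cf. [Martens et al. 2009]), so inequivalent $k$-OREs differ on a short word. Our bounds count words, whatever their length.

**Hardness of learning expressions.** Attias et al. [2025] prove, under computational assumptions, that regular expressions over a binary alphabet are hard to PAC learn. They do not bound the number of occurrences. The results below are unconditional and concern data rather than time.

**Complements of expressions.** Defining a complement by listing the ways in which a word can be malformed is a classical technique [Meyer and Stockmeyer 1972; Gelade and Neven 2012], and we use it in Section 4.2. We also use the fact that $a_1?\cdots a_n?$ encodes a whole linear order with one occurrence of each symbol, which is familiar from Hromkovič et al. [2001]. The new difficulty is to make the resulting tests selective while spending almost no further occurrences.

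## 3. Basic results

If $L(s)\subseteq L(r)$, we call $L(r)-L(s)$ the *hole* of $s$ in $r$. When $r$ is not mentioned, it is $\Sigma^*$. The following is Angluin's argument, essentially in the form used by Bex et al. [2010a].

**Lemma 3.1.** *Let $M$ learn a class containing $r,s_1,\dots,s_N$. If the $s_i$ have nonempty, pairwise disjoint holes in $r$, then every characteristic sample for $r$ has at least $N$ words.*

*Proof.* Suppose that $S_r$ misses the hole of $s_i$. Then $S=S_r\cup S_{s_i}$ is contained in both $L(s_i)$ and $L(r)$. Hence $M(S)$ defines both languages, which is impossible. So $S_r$ meets every hole. ∎

Random examples do not avoid this obstacle. Let $N\geq2$ and let $P$ be any distribution on $L(r)$. Some hole, say that of $s_i$, has probability at most $1/N$. Let $P_i$ be $P$ conditioned on $L(s_i)$. Then $m$ independent draws from $P$ and from $P_i$ are within total variation distance $m/N$. A procedure that answers $L(r)$ under $P$ and $L(s_i)$ under $P_i$, each with probability at least $2/3$, therefore needs $m\ge N/3$.

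The upper bound is the enumeration argument of Bex et al. [2010a, Theorem 3.1] with an explicit count.

**Proposition 3.2.** *The $k$-OREs over $\Sigma$ define at most $(128n)^{kn}$ languages, and $\chi(k,n)\le(128n)^{kn}$.*

*Proof.* Unless its language is $\emptyset$ or $\{\varepsilon\}$, a $k$-ORE simplifies to a binary tree with $m\le kn$ leaves. Its leaves are symbols, its inner nodes are concatenations or disjunctions, and each node $r$ appears as one of $r$, $r?$, $r^+$, $r^*$. There are at most
$$4^{m-1}\cdot n^m\cdot2^{m-1}\cdot4^{2m-1}=(128n)^m/32$$
such trees. Summing over $m$ and adding $2$ gives the first claim.

List the languages so that each comes after all its proper sublanguages in the class. Let $M(S)$ be a $k$-ORE for the first language containing $S$. A characteristic sample for $L$ is obtained by picking one word of $L-L'$ for every earlier language $L'$. ∎

We now prove Theorem 1.4(1). Let $Z_1,\dots,Z_m$ be disjoint sets of $t\ge2$ symbols each, and let $c_0,\dots,c_m$ be further symbols.

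**Theorem 3.3.** *Let $M$ learn a class that contains every $3$-ORE over these symbols whose language is deterministic. Then every characteristic sample for the SORE*
$$r=c_0^*\,Z_1\,c_1^*\,Z_2\cdots Z_m\,c_m^*$$
*has at least $t^m$ words.*

*Proof.* For $u=(u_1,\dots,u_m)\in Z_1\times\dots\times Z_m$, let $s_u=g_1\cdots g_m$, where
$$g_i=c_{i-1}^*\,u_i+\bigl(c_{i-1}^*\,(Z_i-\{u_i\})+u_i\bigr)\,c_i^*.$$
The symbol $c_i$ occurs once in $g_i$ and twice in $g_{i+1}$, and every other symbol occurs at most twice. So $s_u$ is a $3$-ORE. The factor $g_i$ accepts exactly the words $c_{i-1}^a\,z\,c_i^b$ with $z\in Z_i$ for which $z\ne u_i$, $a=0$, or $b=0$. In particular $L(s_u)\subseteq L(r)$. We claim that the hole of $s_u$ in $r$ is
$$L(c_0^+u_1c_1^+u_2\cdots u_mc_m^+).$$

Consider a word $c_0^{e_0}z_1c_1^{e_1}\cdots z_mc_m^{e_m}$ of $L(r)$.

- Suppose $e_j=0$ for some $j$. Let $g_i$ read $z_i$ together with the run to its left if $i\le j$, and with the run to its right if $i>j$. The word is accepted.
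- Suppose $z_j\ne u_j$ for some $j$. Let $g_i$ take the left run for $i<j$, both runs for $i=j$, and the right run for $i>j$. Again the word is accepted.
- Otherwise, $g_1$ must read the nonempty run of $c_0$ and so reads no $c_1$. Then $g_2$ must read the nonempty run of $c_1$ and so reads no $c_2$, and so on. The run of $c_m$ is left over, and the word is rejected.

This proves the claim, so the $t^m$ holes are nonempty and pairwise disjoint.

It remains to see that $L(s_u)$ is deterministic. Put $r_i=c_i^*Z_{i+1}\cdots Z_mc_m^*$, let $d_m=\varepsilon$, and let
$$d_{i-1}=Z_i\,r_i+c_{i-1}^+\bigl((Z_i-\{u_i\})\,r_i+u_i\,d_i\bigr).$$
By downward induction, $d_i$ is deterministic and defines $L(r_i)-L(c_i^+u_{i+1}\cdots u_mc_m^+)$. Hence $L(d_0)=L(s_u)$, and Lemma 3.1 applies. ∎

Taking $t=4$ and $m=\lfloor(n-1)/5\rfloor$ gives Theorem 1.4(1).

## 4. The Lower Bound Construction

The expressions of Theorem 3.3 hide a constant number of bits per symbol. To meet Proposition 3.2 we must hide about $\log n$ bits per symbol *occurrence*. Section 4.1 hides one permutation of the alphabet in a $4$-ORE. Section 4.2 shows that each further occurrence can hide almost as much again. Section 4.3 combines the constructions.

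**Definition 4.1.** Let $\mu(k,n)$ be the largest number of $k$-OREs over $\Sigma$ whose holes in $\Sigma^*$ are nonempty and pairwise disjoint.

By Lemma 3.1, every learner of the $k$-OREs needs at least $\mu(k,n)$ examples for $\Sigma^*$. Clearly $\mu$ is nondecreasing in $k$. It is also nondecreasing in $n$: substituting $a+a'$ for $a$, with $a'$ a new symbol, replaces each hole by its preimage under the renaming $a'\mapsto a$.

### 4.1 Hiding a Permutation

Let $n\ge3$ be odd, and let $w=x_1\cdots x_n$ list the symbols of $\Sigma$ in some order. Put
$$A=\{x_i\mid i\text{ even}\},\qquad B=\{x_i\mid i\text{ odd}\}.$$
A *leap* is a word $x_ix_j$ in which $j-i$ is odd and at least $3$. Let $H_w$ consist of the words in $B(AB)^*$ that start with $x_1$, end with $x_n$, and have no leap as a factor.

Clearly $w\in H_w$. Along any word of $H_w$, the index goes from $1$ to $n$ and rises by at most one per step. The first occurrences of the symbols therefore spell out $w$. Hence the $n!$ sets $H_w$ are pairwise disjoint.

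To detect leaps, define
$$X_1=x_1,\qquad X_i=X_{i-2}\,x_{i+1}?+x_i\quad(i=3,5,\dots,n-2),\qquad X=X_{n-2}+x_n.$$
For instance, $X=(x_1x_4?+x_3)\,x_6?+x_5+x_7$ when $n=7$. The SORE $X$ accepts a symbol $x_i\in B$ followed by any subsequence of $x_{i+3}x_{i+5}\cdots x_{n-1}$. Let $Z$ be obtained by reversing $X$ and renaming each $x_i$ to $x_{n+1-i}$. We use only the following properties.

- **(X)** $B\subseteq L(X)\subseteq BA^*$. Every leap in $BA$ belongs to $L(X)$, and every word of $L(X)$ of length at least two starts with a leap.
- **(Z)** $B\subseteq L(Z)\subseteq A^*B$. Every leap in $AB$ belongs to $L(Z)$, and every word of $L(Z)$ of length at least two ends with a leap.

Now let
$$Y=(A^++X^+)(A^++Z^+),\qquad s_w=(B-\{x_1\})?\;Y^*\;(B-\{x_n\})?.$$
The idea is that $Y^*$ accepts all words of even length, and that any defect in a word allows its parity to be corrected.

**Lemma 4.2.** *The expression $s_w$ is a $4$-ORE with hole $A(BA)^*\cup H_w$.*

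*Proof.* A symbol of $A$ occurs in the two copies of $A^+$ and at most once in each of $X$ and $Z$. A symbol of $B$ occurs once in each of $X$ and $Z$ and at most once in each optional factor. So $s_w$ is a $4$-ORE.

A word is in $L(Y^*)$ exactly when it can be cut into an even number of nonempty pieces, the odd-numbered ones in $L(A^++X^+)$ and the even-numbered ones in $L(A^++Z^+)$. Single symbols and words in $AA\cup BB$ can serve as pieces of either kind.

We first show that every word $v$ outside $A(BA)^*\cup H_w$ is accepted. If $v$ has even length, cut it into single symbols. If $v$ has odd length and a factor in $AA\cup BB$, make that factor one piece and cut the rest into single symbols.

In the remaining case $v\in B(AB)^*-H_w$. If $v$ does not start with $x_1$ or does not end with $x_n$, an optional factor absorbs one offending symbol and leaves a word of even length. Otherwise $v$ has a leap, say at positions $p$ and $p+1$. Make the leap piece number $p$ and cut the rest into single symbols. If $p$ is odd, the leap lies in $BA$ and hence in $L(X)$. If $p$ is even, it lies in $AB$ and hence in $L(Z)$. So $v$ is accepted.

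Conversely, suppose that some $v\in A(BA)^*\cup H_w$ is accepted. Both optional factors must match $\varepsilon$, so $v$ has a cutting as above.

Suppose $v\in H_w$. A piece of length at least two contains symbols of both $A$ and $B$, and so contains a leap by (X) or (Z). All pieces are therefore single symbols. This is impossible, since $v$ has odd length.

Suppose $v\in A(BA)^*$. An odd-numbered piece that starts in $A$ lies in $A^+$ and is a single symbol. The next piece then starts in $B$, so it lies in $L(Z^+)$ and ends in $B$. By induction every even-numbered piece ends in $B$. This is impossible, since $v$ ends in $A$. ∎

**Theorem 4.3.** *Let $n\ge3$. Then $\chi(k,n)\ge(n-1)!/2^n$ for every $k\ge4$, and $\mu(5,n)\ge(n-1)!$.*

*Proof.* First let $n$ be odd. Fix $A$ and $B$, and consider the $3$-ORE
$$r=B?\,\bigl((A^++B^+)(A^++B^+)\bigr)^*.$$
Cutting words into pieces as above shows that $L(r)=\Sigma^*-A(BA)^*$. So $s_w$ has hole $H_w$ in $r$, for each of the $|A|!\,|B|!\ge n!/2^n$ orders $w$ that induce this partition. Lemma 3.1 gives the first bound.

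For the second, replace the factor $(B-\{x_1\})?$ of $s_w$ by $(\Sigma-\{x_1\})?$. The resulting $5$-ORE accepts $A(BA)^*$, by absorbing the first symbol, and still rejects $H_w$. Its hole is thus $H_w$, and $\mu(5,n)\ge n!$.

For even $n$, use $n-1$ of the symbols and the monotonicity of $\mu$. ∎

Two more occurrences shrink the hole to a single word.

**Corollary 4.4.** *If $n\ge3$ is odd and $w$ contains each symbol exactly once, then $\Sigma^*-\{w\}$ is defined by a $7$-ORE.*

*Proof.* Count as leaps all $x_ix_j$ with $j-i$ odd and different from $1$. Let $X'_n=x_n$ and $X'_i=X'_{i+2}\,x_{i+1}?+x_i$ for $i=n-2,n-4,\dots,1$. The SORE $X'=X'_1$ accepts $x_i\in B$ followed by any subsequence of $x_{i-1}x_{i-3}\cdots x_2$. Obtain $Z'$ from $X'$ as $Z$ was obtained from $X$. Then $X+X'$ and $Z+Z'$ satisfy (X) and (Z) for the new leaps, and $H_w$ becomes $\{w\}$. Use them in the $5$-ORE above. ∎

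### 4.2 Hiding Information in Almost Every Occurrence

We first give a general way of turning order comparisons into an expression. Each comparison costs one occurrence per symbol, and the overhead is paid only once.

**Definition 4.5.** A *ranking* is a sequence $\lambda=(G_1,\dots,G_m)$ of pairwise disjoint subsets of $\Sigma$, called *groups*. The groups need not cover $\Sigma$. An *ascent* of $\lambda$ is a word $ab$ with $a\in G_i$, $b\in G_j$, and $i<j$.

For a word or expression $v$, let $v^{(3)}$ be the result of replacing each symbol $a$ by $aaa$.

**Lemma 4.6.** *Let $\Lambda$ be a finite set of rankings such that each symbol appears in at most $K$ of them, and let $e$ be a $k'$-ORE. Then some $(K+3k'+33)$-ORE has hole*
$$\{v^{(3)}\mid v\notin L(e)\text{, and no factor of }v\text{ is an ascent of a ranking in }\Lambda\}.$$

*Proof.* For $\lambda=(G_1,\dots,G_m)$, let $E_\lambda=G_1?\cdots G_m?$. This SORE accepts every ascent of $\lambda$, and every word of length at least two that it accepts starts with one.

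Let $E$ be the disjunction of the $E_\lambda$ for $\lambda\in\Lambda$. Writing $\Sigma=\{a_1,\dots,a_n\}$, let $F=a_1?\cdots a_n?+a_n?\cdots a_1?$. Let $T=(\Sigma\Sigma\Sigma)^*$. We take
$$T\,\Sigma\,\Sigma?\;+\;T\,F\,\Sigma\,T\;+\;T\,\Sigma\,F\,T\;+\;T\,\Sigma\Sigma\,E\,\Sigma\Sigma\,T\;+\;e^{(3)}.$$
The five terms contain each symbol at most $5$, $9$, $9$, $K+10$, and $3k'$ times, respectively.

The first term accepts the words whose length is not a multiple of $3$. On any other word, the factor matched by $F$ or $E$ in the next three terms has length congruent to $2$ modulo $3$. In particular, it has length at least two.

Divide such a word into consecutive triples. The second term accepts it exactly when the first two symbols of some triple differ. The third accepts it exactly when the last two symbols of some triple differ. Only the words $v^{(3)}$ remain. The fourth term accepts $v^{(3)}$ exactly when an ascent straddles two triples, that is, when $v$ contains an ascent. The fifth accepts $v^{(3)}$ exactly when $v\in L(e)$. ∎

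We now give each of $K$ rankings its own arrangement of most of the alphabet. A small set of auxiliary symbols decides which ranking is consulted.

**Theorem 4.7.** *For all integers $K\ge3$ and $\ell\ge1$,*
$$\mu\bigl(K+48\lceil2\log K\rceil+57,\;K^2\ell+1\bigr)\ \ge\ (\ell!)^{K^2(K-1)}.$$

*Proof.* Put $g=K^2-K$ and $N=K\ell$. Congruences below are modulo $K$. The alphabet consists of *hubs* $h_1,\dots,h_{N+1}$ and of disjoint sets $D_1,\dots,D_g$ of $\ell$ *data symbols* each. It has $K^2\ell+1$ symbols.

For a residue $t$, let $C_t=\{h_p\mid p\equiv t\}$. We call the $K^2$ sets $C_t$ and $D_j$ *colours*. Let $C$ be the set of all hubs and $D$ the set of all data symbols.

A *table* $x$ assigns a symbol $x_{p,j}\in D_j$ to all $1\le p\le N$ and $1\le j\le g$, in such a way that, for every $t$ and $j$, the $\ell$ symbols $x_{p,j}$ with $p\equiv t$ exhaust $D_j$. There are $(\ell!)^{Kg}=(\ell!)^{K^2(K-1)}$ tables. We construct an expression for each table, designed to reject the tripled form of
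$$w_x=b_1b_2\cdots b_N\,h_{N+1},\qquad b_p=h_p\,x_{p,1}\,h_p\,x_{p,2}\cdots h_p\,x_{p,g}\,h_p.$$

*The colour pattern.* Call a word *well-formed* if it starts with $h_1$ followed by a symbol of $D_1$, ends with $h_{N+1}$, and each factor $abc$ of length three obeys these rules:

1. If $a\in C_t$ and $b\in D$, then $c\in C_t$.
2. If $a\in D_j$ with $j<g$ and $b\in C$, then $c\in D_{j+1}$.
3. If $a\in D_g$ and $b\in C_t$, then $c\in C_{t+1}$.
4. If $a,b\in C$, then $c\in D_1$.

A well-formed word is a sequence of *blocks*, the last possibly incomplete, whose $i$th block lies in $C_tD_1C_t\cdots D_gC_t$ for $t\equiv i$. The word $w_x$ is well-formed.

We build an expression $e$ for the words that are not well-formed. Errors at either end are covered by the $6$-ORE
$$\Sigma?+\bigl((\Sigma-\{h_1\})+h_1(\Sigma-D_1)\bigr)\Sigma^*+\Sigma^*(\Sigma-\{h_{N+1}\}).$$

For the rules, encode the colours by distinct strings of $\beta=\lceil2\log K\rceil$ bits. Each rule says that if $a\in U$ and $b\in V$, for certain fixed sets $U$ and $V$, then $c$ has a colour prescribed by $a$ alone or by $b$ alone. In the first case, the factors violating the rule are defined by
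$$\sum_{i=1}^{\beta}\ \sum_{y\in\{0,1\}}U_{i,y}\;V\;\Sigma_{i,1-y}.$$
Here $U_{i,y}$ contains the $a\in U$ that prescribe a colour with $i$th bit $y$, and $\Sigma_{i,y}$ contains the symbols whose own colour has $i$th bit $y$. In the second case we split $V$ instead of $U$. Either way we obtain a $4\beta$-ORE.

Place the disjunction of these four expressions between two copies of $\Sigma^*$, and add the $6$-ORE. The result $e$ is a $(16\beta+8)$-ORE.

*The rankings.* Let $G_p=\{h_p,x_{p,1},\dots,x_{p,g}\}$ for $p\le N$, and let $G_{N+1}=\{h_{N+1}\}$. For each residue $t$ we take two rankings, both ordered by increasing $p$:

- $\lambda_t$ has the groups $G_p$ with $p\equiv t$. They partition $C_t\cup D$.
- $\lambda'_t$ has the groups $\{h_p,h_{p+1}\}$ with $p\equiv t$ and $1\le p\le N$.

A data symbol appears in $K$ rankings, and a hub in at most $3\le K$. Let $W_x$ be the set of well-formed words that contain no ascent of any of these rankings. By Lemma 4.6, the tripled words of $W_x$ form the hole of a $(K+48\beta+57)$-ORE. It remains to show that the sets $W_x$ are nonempty and pairwise disjoint.

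*Nonemptiness.* We check that $w_x$ contains no ascent. The only ranking containing both $h_p$ and $x_{p,j}$ is $\lambda_t$ with $t\equiv p$, and there they share a group. Since $K\ge3$, the only ranking containing both $h_p$ and $h_{p+1}$ is $\lambda'_t$ with $t\equiv p$, and there they share a group as well. Hence $w_x\in W_x$.

*Disjointness.* Let $v\in W_x$. We recover $x$ from $v$ using two observations.

(i) All symbols of a block with hub colour $C_t$ appear in $\lambda_t$. Since $v$ has no ascent, the index of their group in $\lambda_t$ never increases along the block.

(ii) If one block ends with $h_p$ and the next starts with $h_q$, then $q\le p+1$. This is trivial if $p=N+1$ or $q=1$. Otherwise, as $q-1\equiv p$, the sets $\{h_p,h_{p+1}\}$ and $\{h_{q-1},h_q\}$ are groups of one ranking. Since $h_ph_q$ is not an ascent, $q-1\le p$.

Fix $p\le N$, and locate the first hub in $v$ whose index exceeds $p$. It exists because $v$ ends with $h_{N+1}$. By (i) it starts a block, and that block is not the first because $v$ starts with $h_1$.

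Consider the preceding block. All its hubs have index at most $p$, and by (ii) its last hub has index at least $p$. By (i), the whole block lies in $G_p$. The block is complete, so it equals $b_p$.

This block was located without reference to $x$. Thus $v$ determines $b_1,\dots,b_N$, and hence $x$. ∎

### 4.3 The Whole Bound

Theorem 4.7 needs an alphabet that is large compared with $k$. A product construction removes this condition.

**Lemma 4.8.** *For all $k,n,q\ge1$, we have $\mu(q(k+2)+1,\;n+1)\ge\mu(k,n)^q$.*

*Proof.* Let $\Gamma=\Sigma\cup\{\#\}$ for a new symbol $\#$. Suppose that the $k$-ORE $s$ has hole $H$ in $\Sigma^*$, and that $e$ has hole $H'$ in $\Gamma^*$. Splitting words at their first $\#$ shows that
$$\Sigma^*(\#\,e)?+s\,\#\,\Gamma^*$$
has hole $H\#H'$ in $\Gamma^*$. Compared with $e$, it has at most $k+2$ further occurrences of each symbol.

Start from $e=\Gamma^+$, whose hole is $\{\varepsilon\}$, and apply this step $q$ times. This produces every hole $H_1\#\cdots H_q\#$ in which each $H_i$ comes from a fixed family witnessing $\mu(k,n)$. These holes are nonempty and pairwise disjoint. ∎

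*Proof of Theorem 1.4(2) and (3).* Proposition 3.2 gives $\log\chi(k,n)\le kn(\log n+7)$, which is the upper bound in both statements.

For $4\le k\le7$, the lower bound in (2) follows from Theorem 4.3. For $k\ge8$, Theorem 4.3 and Lemma 4.8 give
$$\mu(k,n)\ge\bigl((n-2)!\bigr)^{\lfloor(k-1)/7\rfloor}.$$

For (3), first fix a large $k_1$. Let $K$ be maximal with $K+48\lceil2\log K\rceil+57\le k_1$, so that $K=k_1-O(\log k_1)$. Theorem 4.7 with $\ell=\lfloor(n-1)/K^2\rfloor$ and Stirling's formula yield
$$\liminf_{n\to\infty}\frac{\log\mu(k_1,n)}{n\log n}\ \ge\ K-1\ =\ k_1-O(\log k_1).\tag{$\star$}$$

Given $0<\delta<1$, we can therefore choose $k_1$ and $n_0$ such that
$$\log\mu(k_1,n-1)\ge(1-\delta)(k_1+2)\,n\log n\qquad\text{for all }n\ge n_0.$$
Let $k\ge(k_1+2)/\delta$ and $q=\lfloor(k-1)/(k_1+2)\rfloor$. Then $q(k_1+2)\ge k-(k_1+2)\ge(1-\delta)k$. By Lemma 4.8,
$$\log\mu(k,n)\ \ge\ q\log\mu(k_1,n-1)\ \ge\ (1-\delta)^2\,kn\log n$$
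for all $n\ge n_0$. This proves (3).

For $k\ge5$, all these lower bounds hold for $\mu$, and hence for the target $\Sigma^*$. ∎

## 5. Deterministic Expressions

The $5$-OREs of Section 4.1 accept every word shorter than $n$ without being universal. We now show that a deterministic expression with few occurrences cannot behave in this way.

**Proposition 5.1.** *A deterministic $k$-ORE that accepts all words over $\Sigma$ of length at most $3k$ accepts $\Sigma^*$. These words, of which there are at most $(n+1)^{3k}$, therefore form a characteristic sample for $\Sigma^*$ for every learner of the deterministic $k$-OREs.*

*Proof.* The second statement follows from the first, because the learner returns a deterministic $k$-ORE that contains its sample.

For the first, let $s$ be the expression. We may assume that $\emptyset$ does not occur in it. Call its symbol occurrences *positions*, and write $E\sqsubseteq F$ if $E$ is a node in the subtree of $F$ in the syntax tree. Subexpressions that share a position are comparable under $\sqsubseteq$.

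We use two standard properties of the Glushkov construction [Brüggemann-Klein and Wood 1998], both immediate from the recursive definitions of first, last, and follow. For a concatenation $v=EF$, put $\mathrm{tl}(v)=E$ and $\mathrm{hd}(v)=F$. For an iteration $v=E^+$, put $\mathrm{tl}(v)=\mathrm{hd}(v)=E$.

- **(G1)** There is a transition $p\to q$ between positions exactly when $p\in\mathrm{last}(\mathrm{tl}(v))$ and $q\in\mathrm{first}(\mathrm{hd}(v))$ for some such $v$. We call $v$ an *origin* of the transition.
- **(G2)** If $E\sqsubseteq F$ and a position of $E$ lies in $\mathrm{first}(F)$, then it lies in $\mathrm{first}(E)$, and $\mathrm{first}(E)\subseteq\mathrm{first}(F)$. The same holds for last.

Suppose that $a_1\cdots a_m$ is a shortest rejected word, so that $m>3k$. For $1\le i<m$, let $p_i$ be the position reached on $a_1\cdots a_i$. Then $p_i\in\mathrm{last}(s)$. There is no *shortcut* $p_h\to p_j$ with $j\ge h+2$, since it would give a shorter rejected word. For $i\le m-2$, let $v_i$ be an origin of $p_i\to p_{i+1}$.

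(a) *If $h<i$, then $p_h$ is not in $\mathrm{tl}(v_i)$.* Otherwise (G2) and (G1) give the shortcut $p_h\to p_{i+1}$.

(b) *For $i\le m-3$, we have $v_{i+1}\sqsubseteq\mathrm{hd}(v_i)$.* Both $\mathrm{tl}(v_{i+1})$ and $\mathrm{hd}(v_i)$ contain $p_{i+1}$. If they were equal, we would have $v_{i+1}=v_i$. If the former were strictly larger, it would contain $v_i$. In either case $\mathrm{tl}(v_{i+1})$ would contain $p_i$, contrary to (a). So it is strictly smaller, which gives (b).

For $1\le i\le m-3$, the word $a_1\cdots a_ia_{m-1}$ is accepted. So there is a transition $p_i\to q_i$ with $q_i$ labelled $a_{m-1}$, and $q_i\ne p_{m-1}$ because there are no shortcuts. Let $u_i$ be an origin of this transition.

(c) *We have $u_i\sqsubseteq v_i$.* Otherwise $v_i\sqsubseteq\mathrm{tl}(u_i)$, since both contain $p_i$. By (b), $\mathrm{tl}(u_i)$ then contains $p_{m-2}$. By (G2) and (G1) there is a transition $p_{m-2}\to q_i$, besides $p_{m-2}\to p_{m-1}$. This contradicts determinism.

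(d) *If $q_h=q_j$ and $h\le j-2$, then $p_h$ is in $\mathrm{hd}(v_{j-1})$.* By (b) and (c), the position $q_j$ is in $\mathrm{hd}(v_{j-1})$. It also lies in $\mathrm{first}(\mathrm{hd}(u_h))$. If $\mathrm{hd}(v_{j-1})\sqsubseteq\mathrm{hd}(u_h)$, then (G2) and (G1) give the shortcut $p_h\to p_j$. Hence $u_h\sqsubseteq\mathrm{hd}(v_{j-1})$, which gives (d).

Now suppose that $q_h=q_i=q_j$ with $h<i\le j-2$. By (d) and (b), both $p_h$ and $p_i$ are in $\mathrm{hd}(v_i)$. Since $p_i$ is also in $\mathrm{tl}(v_i)$, the node $v_i$ is an iteration. So $p_h$ is in $\mathrm{tl}(v_i)$, contrary to (a).

Each position therefore appears at most three times among $q_1,\dots,q_{m-3}$. At most $k-1$ positions other than $p_{m-1}$ are labelled $a_{m-1}$. Hence $m-3\le3(k-1)$, contradicting $m>3k$. ∎

## 6. Conclusions

A bound on the number of symbol occurrences does not by itself make regular expressions learnable from small positive samples. Three occurrences force exponentially many examples, and from four on the number needed is $n^{\Theta(kn)}$. For large $k$ and $n$, recognizing $\Sigma^*$ takes $N^{1-o(1)}$ examples, where $N$ is the number of languages in the entire class. Among deterministic $k$-OREs the same target takes at most $(n+1)^{3k}$. An exact inference method for Relax NG content models that is to work from polynomial samples must therefore restrict more than the number of occurrences, at least when $k\ge3$.

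Three questions remain. First, we do not know whether $\chi(2,n)$ is polynomial in $n$. Second, for $k=3$ our bounds leave a gap between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. Third, for fixed $k$, inequality $(\star)$ and Proposition 3.2 place the coefficient of $n\log n$ in $\log\chi(k,n)$ between $k-O(\log k)$ and $k$, but do not determine it.
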